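\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}

\begin{document}

\title{On the Greedy Algorithm for Weakly Submodular Functions:\\Tight Bounds for Every Rank and Ground Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the greedy algorithm for maximizing a monotone $\gamma$-weakly submodular function over a matroid. Feldman and Ward showed that, for fixed $\gamma<1$, its approximation ratio can be $O(1/\log n)$ on a matroid with $n$ elements and rank $n-1$. We improve this bound, on the same matroid, to $O\big(\sqrt{\ln n}\cdot e^{-\sqrt{2\ln(1/\gamma)\ln n}}\big)$, and prove that the new bound is tight. More generally, we determine the worst-case ratio up to absolute constants for every combination of $\gamma$, the rank and the ground set size. The recent characterization of Zhang et al.\ in terms of $\gamma$ and the rank is the limiting case of an unbounded ground set. We also determine the corresponding ratio for the $R^2$ objective of linear regression.

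\medskip
\noindent\textbf{keywords:} submodularity ratio, greedy algorithm, matroid constraint, corank, forward regression
\end{abstract}

\section{Introduction}

Many selection problems ask for a feasible set that maximizes a monotone set function, and the first method one usually tries is to keep adding the feasible element of largest marginal value. For submodular objectives this greedy algorithm is well understood. Its approximation ratio is $1-1/e$ under a cardinality constraint~\cite{NWF78} and $1/2$ under a matroid constraint~\cite{FNW78}.

To analyze the same algorithm for variable selection in regression, Das and Kempe~\cite{DK18} relaxed submodularity by means of a parameter $\gamma$, the \emph{submodularity ratio}. Under a cardinality constraint they obtained a ratio of $1-e^{-\gamma}$, which is optimal for polynomially many value queries~\cite{HFWK19}. Under a matroid constraint, ratios depending only on $\gamma$ are known for randomized algorithms. The first is due to Chen et al.~\cite{CFK18}. It was improved by Thiery and Ward~\cite{TW22} under an additional assumption, and by Fu et al.~\cite{FQTWZ26} in general.

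The greedy algorithm itself has no such guarantee. Gatmiry and Gomez-Rodriguez~\cite{GG18} proved that its ratio is at least $0.4\gamma^2/(1+\sqrt{\gamma r})$ for matroids of rank $r\ge3$. Feldman and Ward~\cite{FW26} then showed that the ratio can be $O(\frac{\gamma}{(1-\gamma)^2\log n})$. Their matroid has $n$ elements, rank $n-1$ and only two bases, so the entire loss comes from one wrong decision. Subsequently, Zhang et al.~\cite{ZFCQT26} proved that the worst case over all matroids of rank $r$ is
\begin{equation}\label{eq:zhang}
\Theta\bigg(\max\bigg\{\frac{\gamma}{r},\ \frac{\gamma^2}{1+\sqrt{\gamma(1-\gamma)r}}\bigg\}\bigg)\enspace.
\end{equation}

The last two results capture different effects. For fixed $\gamma$, the instances of~\cite{ZFCQT26} charge a constant amount for each wrong decision: with $k$ such decisions their bounds are no smaller than order $1/k$, and~\eqref{eq:zhang} is reached at $k\approx\sqrt r$. In particular, they give only a constant on the matroid of~\cite{FW26}. For that matroid, the above results leave the ratio anywhere between $n^{-1/2}$ and $1/\log n$. We show that neither end is the truth. Throughout, a subscript $\gamma$ allows a hidden constant to depend on $\gamma$, and all other hidden constants are absolute.

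\begin{theorem}\label{thm:two}
For every $\gamma\in(0,1)$ and $n\geq3$, there are a simplified partition matroid of rank $n-1$ on $n$ elements and a non-negative monotone $\gamma$-weakly submodular function for which the approximation ratio of the greedy algorithm is both
\[
O_\gamma\Big(\sqrt{\ln n}\cdot e^{-\sqrt{2\ln(1/\gamma)\ln n}}\Big)
\qquad\text{and}\qquad
O\Big(\frac{\gamma}{1+(1-\gamma)\ln n}\Big)\enspace.
\]
Up to a factor depending only on $\gamma$, the first bound is the best possible for matroids of rank $n-1$ on $n$ elements.
\end{theorem}

The first bound decays faster than every power of $1/\log n$, and the second shows that the dependence on $\gamma$ in~\cite{FW26} improves as well. Both follow from our main result, which covers every ground set size. Let $R(\gamma,r,k)$ be the worst approximation ratio of the greedy algorithm over all non-negative monotone $\gamma$-weakly submodular functions and all matroids of rank $r$ on $r+k$ elements. We use the notation
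\[
\eps\triangleq1-\gamma\enspace,\qquad
\omega_p\triangleq\frac{\eps p}{(1+\eps p)^2}\enspace,\qquad
\psi_p\triangleq\omega_p\cdot k\cdot\gamma^{-(p-1)/2}\cdot\Big(\frac{r}{\eps k^2}\Big)^{1/p}\enspace,
\]
and let $\Psi\triangleq\inf\{r,\psi_2,\psi_3,\dotsc\}$.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ and all integers $r\geq2$ and $k\geq1$,
\[
R(\gamma,r,k)=\Theta\Big(\frac{\gamma}{1+\Psi}\Big)\enspace.
\]
The upper bound holds for simplified partition matroids and every tie-breaking rule. The lower bound holds, regardless of the ground set size, whenever the output misses at most $k$ elements of some optimal base.
\end{theorem}

For large enough $k$, only the terms $r$ and $\psi_2=\Theta(\sqrt{\eps r/\gamma})$ matter, and Theorem~\ref{thm:main} becomes equivalent to~\eqref{eq:zhang} (our absolute constants are not optimized, and are worse than those of~\cite{ZFCQT26}). The terms $\psi_3,\psi_4,\dotsc$ are new. For fixed $\gamma$, their infimum has a closed form, which shows that the ratio is of order $r^{-1/2}$ only when $k=\Omega_\gamma(\sqrt r)$.

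\begin{corollary}\label{cor:fixed}
If $k\le\sqrt r$ and $\Lambda\triangleq\ln(r/k^2)$, then
\[
R(\gamma,r,k)=\Theta_\gamma\bigg(\frac{\sqrt{1+\Lambda}}{k}\cdot e^{-\sqrt{2\ln(1/\gamma)\cdot\Lambda}}\bigg)\enspace.
\]
If $k\geq\sqrt r$, then $R(\gamma,r,k)=\Theta_\gamma(r^{-1/2})$.
\end{corollary}

Finally, one may ask whether the greedy algorithm fails also in the application for which the submodularity ratio was invented. In a \emph{$\gamma$-regression instance}, each element $u$ is a unit vector $\vx_u$, the Gram matrix of these vectors has smallest eigenvalue at least $\gamma$, and $f(S)$ is the squared norm of the projection of a target vector $\vy$ on the span of $\{\vx_u\}_{u\in S}$. Up to scaling, this is the $R^2$ objective, and it is $\gamma$-weakly submodular~\cite{DK18}. The greedy algorithm is known here as forward regression. Its behavior under matroid constraints was studied in terms of other parameters in~\cite{ZWCPS15}.

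\begin{theorem}\label{thm:regression}
For every $\gamma\in(0,1)$, $r\geq3$ and $k\geq1$, the worst approximation ratio of the greedy algorithm over $\gamma$-regression instances and matroids of rank $r$ on $r+k$ elements is
$\Theta\big(\gamma/(1+\min\{\eps k,\sqrt{\eps r}\})\big)$.
\end{theorem}

Thus, for fixed $\gamma$, the decay $r^{-1/2}$ occurs already in regression, whereas an unbounded loss from a single decision does not.

\section{Preliminaries}

\paragraph{Set Functions.}
For $f\colon2^N\to\bR_{\geq0}$, we write $f(T\mid S)\triangleq f(S\cup T)-f(S)$ and $f(u\mid S)\triangleq f(\{u\}\mid S)$. We call $f$ monotone when these values are never negative. A monotone $f$ is $\gamma$-weakly submodular when
\begin{equation}\label{eq:ws}
\gamma\cdot f(T\mid S)\leq\sum_{u\in T\setminus S}f(u\mid S)\qquad\forall\;S\subseteq T\subseteq N\enspace.
\end{equation}

\paragraph{Matroids.}
A matroid $(N,\cI)$ consists of a non-empty family $\cI\subseteq 2^N$ of \emph{independent} sets that is closed under taking subsets and has the exchange property: if $S,T\in\cI$ and $|S|<|T|$, then $S\cup\{u\}\in\cI$ for some $u\in T\setminus S$. Its maximal independent sets are its \emph{bases}, and their common size is its \emph{rank}. In a \emph{simplified partition matroid}, $N$ is divided into non-empty parts, and the independent sets are those with at most one element in each part.

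\paragraph{The Greedy Algorithm.}
An element $u\notin S$ is \emph{feasible} for $S$ if $S\cup\{u\}\in\cI$. The algorithm starts from $S_0=\varnothing$. For $i=1,\dotsc,r$, it picks an element $u_i$ that maximizes $f(u_i\mid S_{i-1})$ among those feasible for $S_{i-1}$, and sets $S_i=S_{i-1}\cup\{u_i\}$. Its output is $S_r$, and its approximation ratio is $f(S_r)/\max_{S\in\cI}f(S)$.

We often use the inequalities $1-\eps j\leq\gamma^j\leq e^{-\eps j}$, which hold for all integers $j\geq0$.

\section{Bad Instance}\label{sec:bad}

This section proves the upper bound of Theorem~\ref{thm:main}. Our instance is determined by an integer $1\leq\kappa\leq k$ and integers $1\leq b_1\leq\dots\leq b_m$ such that
\begin{equation}\label{eq:fits}
\kappa(1+b_m)\leq r\enspace.
\end{equation}
The ground set consists of $V=\{v_1,\dotsc,v_\kappa\}$, $O=\{o_1,\dotsc,o_\kappa\}$, a set $Z$ of $r-\kappa$ elements and a set $D$ of $k-\kappa$ dummy elements. The parts of the matroid are $\{v_1,o_1\}\cup D$, the pairs $\{v_j,o_j\}$ for $j\geq2$, and the singletons of $Z$. This matroid has rank $r$ and $r+k$ elements. For $k=1$ it is the matroid of~\cite{FW26}, and up to the dummies it is the matroid of~\cite{ZFCQT26}.

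As in both of these papers, a linear reward lures the algorithm into $V$, and the rest of the objective depends only on $|S\cap Z|$ and $|S\cap O|$. Sets disjoint from $O$ are treated separately, as in~\cite{FW26}, and are scaled down by $\gamma$, as in the second construction of~\cite{ZFCQT26}. The new ingredient is a function with $m$ interlaced scales, each of which multiplies the worth of an element of $O$ by $1/\gamma$. Let $s_i\triangleq b_1+\dots+b_i$ (so $s_0=0$), and define
\[
w_i\triangleq\frac{\eps\gamma^{-i}}{b_i}\enspace,\qquad
t_i(y)\triangleq s_{i-1}+b_iy\enspace,\qquad
h(x,y)\triangleq y+\sum_{i=1}^mw_i\cdot\min\{x,t_i(y)\}\enspace.
\]
Since $w_ib_i=\gamma^{-i}-\gamma^{-(i-1)}$,
\begin{equation}\label{eq:telescope}
1+\sum_{i=1}^jw_ib_i=\gamma^{-j}\qquad\forall\;0\leq j\leq m\enspace.
\end{equation}
With $W\triangleq2+\gamma\sum_{i=1}^mw_i$, the objective is
\begin{equation}\label{eq:f}
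f(S)\triangleq W\cdot|S\cap V|+
\begin{cases}
h(|S\cap Z|,|S\cap O|)&\text{if }S\cap O\neq\varnothing\enspace,\\
\gamma\cdot h(|S\cap Z|,0)&\text{if }S\cap O=\varnothing\enspace.
\end{cases}
\end{equation}

\begin{observation}\label{obs:ratio}
The function $f$ is non-negative and monotone, and the approximation ratio of the greedy algorithm on this instance is at most
\begin{equation}\label{eq:ratio}
2\gamma^m+\frac{\gamma\eps}{\kappa}\sum_{i=1}^m\gamma^{m-i}\cdot\frac{\kappa+s_{i-1}}{b_i}\enspace.
\end{equation}
\end{observation}
\begin{proof}
The first claim holds because $h$ is non-negative and non-decreasing in both arguments, and $\gamma<1$. With respect to a proper subset of $V$, the marginal value is $W$ for a new element of $V$, $1$ for an element of $O$, at most $\gamma\sum_iw_i$ for an element of $Z$, and $0$ for a dummy. Hence, the algorithm first takes all of $V$, and its output is $V\cup Z$, whose value is at most
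\[
\kappa W+\gamma\sum_{i=1}^mw_is_{i-1}=2\kappa+\gamma\eps\sum_{i=1}^m\gamma^{-i}\cdot\frac{\kappa+s_{i-1}}{b_i}\enspace.
\]
By~\eqref{eq:fits}, $\min\{|Z|,t_i(\kappa)\}\geq\kappa b_i$ for every $i$. Therefore, \eqref{eq:telescope} shows that the base $O\cup Z$ has value at least $\kappa\gamma^{-m}$.
\end{proof}

We need two more facts: that $f$ is a legal objective, and that good parameters exist. For the second, let $c\triangleq e^{-32}$ and $P\triangleq c\Psi$.

\begin{lemma}\label{lem:ws}
For every choice of the parameters, the function in~\eqref{eq:f} obeys~\eqref{eq:ws}.
\end{lemma}

\begin{lemma}\label{lem:parameters}
If $P>1$, then there are parameters obeying~\eqref{eq:fits} for which~\eqref{eq:ratio} is at most $4\gamma/P$.
\end{lemma}

We postpone their proofs and first derive the upper bound.

\begin{proof}[Proof of the upper bound of Theorem~\ref{thm:main}]
If $P\leq1$, take $\kappa=m=b_1=1$. Then~\eqref{eq:fits} holds and~\eqref{eq:ratio} is at most $3\gamma$, which is $O(\gamma/(1+\Psi))$ because $\Psi\leq1/c$. If $P>1$, then $\Psi>1$, and Lemma~\ref{lem:parameters} gives a ratio of at most $4\gamma/(c\Psi)=O(\gamma/(1+\Psi))$. In both cases, $f$ has the required properties by Observation~\ref{obs:ratio} and Lemma~\ref{lem:ws}.
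\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ws}]
Adding a linear function with non-negative coefficients preserves~\eqref{eq:ws}, so it suffices to consider $S\subseteq T\subseteq Z\cup O$. Let $x=|S\cap Z|$ and $y=|S\cap O|$, and suppose that $T\setminus S$ has $\xi$ elements of $Z$ and $\eta$ elements of $O$. Define
\[
\Delta_Z\triangleq h(x+1,y)-h(x,y)\enspace,\qquad\Delta_O\triangleq h(x,y+1)-h(x,y)\enspace.
\]
The breakpoints of $h$ interlace: for every $1\le i<m$,
\begin{equation}\label{eq:interlace}
t_i(y)\leq t_i(y+1)=s_i+b_iy\leq t_{i+1}(y)\enspace.
\end{equation}
Thus, the indices $i$ with $t_i(y)\leq x$ are $1,\dotsc,j$ for some $0\leq j\leq m$. The breakpoints are integers, so $\Delta_Z=\sum_{i>j}w_i$. Moreover, \eqref{eq:interlace} gives $t_i(y+1)\leq x$ for all $i<j$, and hence, by~\eqref{eq:telescope},
\[
\Delta_O\geq1+\sum_{i<j}w_ib_i\geq\gamma\cdot\gamma^{-j}\enspace.
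\]
When we move from $(x,y)$ to $(x+\xi,y+\eta)$, the $i$-th minimum in $h$ grows by at most $b_i\eta$ if $i\leq j$, and by at most $\xi$ if $i>j$. Using~\eqref{eq:telescope} again, we get
\begin{equation}\label{eq:h}
h(x+\xi,y+\eta)-h(x,y)\leq\xi\Delta_Z+\eta\gamma^{-j}\leq\xi\Delta_Z+\eta\Delta_O/\gamma\enspace.
\end{equation}

\paragraph{Case 1: $y\geq1$.}
The right side of~\eqref{eq:ws} is $\xi\Delta_Z+\eta\Delta_O$, and $f(T\mid S)$ is the left side of~\eqref{eq:h}. Multiplying~\eqref{eq:h} by $\gamma$ proves~\eqref{eq:ws}.

\paragraph{Case 2: $y=\eta=0$.}
By~\eqref{eq:h}, $f(T\mid S)\leq\xi\gamma\Delta_Z$, which is the right side of~\eqref{eq:ws}.

\paragraph{Case 3: $y=0$ and $\eta\geq1$.}
The marginal value with respect to $S$ is $\gamma\Delta_Z$ for a new element of $Z$, and $\Delta_O+\eps h(x,0)$ for an element of $O$. By~\eqref{eq:h},
\[
\gamma f(T\mid S)=\gamma\big[h(x+\xi,\eta)-h(x,0)+\eps h(x,0)\big]\leq\xi\cdot\gamma\Delta_Z+\eta\cdot\big[\Delta_O+\eps h(x,0)\big]\enspace.\qedhere
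\]
\end{proof}

In the next proof, the $q$ largest scales are chosen to contribute roughly equally to~\eqref{eq:ratio}, while the contributions of the smaller scales decay geometrically.

\begin{proof}[Proof of Lemma~\ref{lem:parameters}]
Let
\[
\kappa\triangleq\min\Big\{k,\Big\lceil\frac{\gamma P}{\eps}\Big\rceil\Big\}\enspace,\qquad
m\triangleq1+\Big\lceil\frac{\ln P}{\ln(1/\gamma)}\Big\rceil\enspace,\qquad
\mu\triangleq\frac P\kappa\enspace.
\]
If $\gamma\mu\leq2$, let $q\triangleq1$. Otherwise, let $q$ be the least positive integer with $\mu(1+\eps q)\gamma^q\leq1$. Set $\lambda\triangleq\mu(1+\eps q)$ and $\nu\triangleq\lambda\gamma^q$, and define
\[
g_j\triangleq\begin{cases}\lambda\gamma^j&\text{if }0\leq j<q\enspace,\\ \nu\gamma^{(j-q)/2}&\text{if }j\geq q\enspace,\end{cases}
\qquad\quad
b_i\triangleq\big\lceil g_{m-i}\cdot(\kappa+s_{i-1})\big\rceil\quad\text{for }i=1,\dotsc,m\enspace.
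\]
The sequence $(g_j)$ is positive and decreasing, so $1\leq b_1\leq\dots\leq b_m$. Since $\gamma^{m-1}\leq1/P$ and $\sum_{j\geq0}\gamma^{j/2}\leq2/\eps$, the expression~\eqref{eq:ratio} is at most
\[
\frac{2\gamma}{P}+\frac{\gamma\eps}{\kappa}\sum_{j\geq0}\frac{\gamma^j}{g_j}\leq\frac{2\gamma}{P}+\frac{\gamma(\eps q+2)}{\kappa\lambda}\leq\frac{4\gamma}{P}\enspace.
\]

It remains to verify~\eqref{eq:fits}. From $\kappa+s_i\leq(1+g_{m-i})(\kappa+s_{i-1})+1$ and $\lambda\kappa\geq P>1$, we obtain
\[
1+b_m\leq3\lambda(\kappa+s_{m-1})\leq3\lambda(\kappa+m-1)\prod_{j\geq1}(1+g_j)\enspace.
\]
The minimality of $q$ implies $g_j\geq1$ for $1\leq j<q$. Hence, the product is at most $(2\lambda)^{q-1}\gamma^{q(q-1)/2}e^{2\nu/\eps}$. Next, $\ln(P\gamma^q)\leq P\gamma^q\leq\kappa\nu$ and $\ln(1/\gamma)\geq\eps$, so $m-1\leq1+q+\kappa\nu/\eps$. This gives $\kappa+m-1\leq\kappa(2+q+\nu/\eps)\leq3\cdot2^{q-1}\kappa e^{\nu/\eps}$. Together,
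\begin{equation}\label{eq:needed}
\kappa(1+b_m)\leq3\kappa^2\big(4\lambda\gamma^{(q-1)/2}\big)^qe^{3\nu/\eps}\enspace.
\end{equation}
On the other hand, $P\leq c\psi_p$ for every integer $p\geq2$, which rearranges to
\begin{equation}\label{eq:available}
r\geq\eps k^2\bigg(\frac{P\gamma^{(p-1)/2}}{ck\omega_p}\bigg)^p\enspace.
\end{equation}
We compare these two bounds according to the value of $\tau\triangleq\gamma\mu/\eps$. If $\tau>1$, then $\kappa<\gamma P/\eps$, and so $\kappa=k$. If $\tau\leq2/\eps$, then $q=1$ and $\lambda\leq2\mu$, and so the right side of~\eqref{eq:needed} is at most $24\kappa Pe^{6\tau}$.

\paragraph{Case 1: $\tau\leq1$.}
We have $\kappa\leq1+\gamma P/\eps$, $P\leq cr$ and $P\leq c\psi_2\leq2c\sqrt{\eps r/\gamma}$. Thus,
\[
24\kappa Pe^{6\tau}\leq24e^6(P+\gamma P^2/\eps)\leq24e^6(c+4c^2)r\leq r\enspace.
\]

\paragraph{Case 2: $1<\tau\leq2/\eps$.}
Let $p=2+\lfloor\tau/4\rfloor$. Then $\tau/4\leq p\leq3\tau$ and $\gamma^{p-2}\geq1-\eps\tau/4\geq1/2$. Plugging $\omega_p\leq\eps p$ into~\eqref{eq:available} yields
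\[
r\geq\frac{\eps k^2}{\gamma}\Big(\frac{\tau}{cp}\Big)^p\gamma^{(p-1)(p-2)/2}\geq\frac{\eps k^2}{\gamma}(6c)^{-p}\geq\frac{\eps k^2}{\gamma}e^{30p}\geq\frac{\eps k^2}{\gamma}\cdot24\tau e^{6\tau}=24\kappa Pe^{6\tau}\enspace.
\]

\paragraph{Case 3: $\tau>2/\eps$.}
Here $\nu\leq1$, and so $\gamma^{q-1}\leq1/(\gamma\mu)<1/2$. It follows that $q\geq2$ and $\eps\geq1/(2q)\geq2^{-q}$, and hence $3\nu/\eps\leq6q$. Applying~\eqref{eq:available} with $p=q$ and $\omega_q\leq1/(1+\eps q)$, and then~\eqref{eq:needed}, we get
\[
r\geq k^2\bigg(\frac{\lambda\gamma^{(q-1)/2}}{2c}\bigg)^q\geq3k^2\big(4e^6\lambda\gamma^{(q-1)/2}\big)^q\geq\kappa(1+b_m)\enspace.\qedhere
\]
\end{proof}

\section{Matching Guarantee}\label{sec:guarantee}

We now prove the lower bound of Theorem~\ref{thm:main}. Fix an arbitrary instance, a run of the algorithm, and an optimal base $O$ with $k'\triangleq|O\setminus S_r|\leq k$. Subtracting $f(\varnothing)$ does not affect the run and cannot increase the ratio, so we assume $f(\varnothing)=0$. By~\eqref{eq:ws} and the choice of $u_1$,
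\begin{equation}\label{eq:trivial}
\gamma f(O)\leq r\cdot f(S_1)\leq r\cdot f(S_r)\enspace.
\end{equation}
In particular, there is nothing to prove if $f(S_r)=0$, and we may scale $f$ so that $f(S_r)=1$.

The gains of the algorithm need not decrease, so we work with their running minima $d_i\triangleq\min_{j\leq i}f(u_j\mid S_{j-1})$. For $\theta>0$, let $\ell(\theta)$ be the number of indices $i\in[r]$ with $d_i>\theta$, and let $T_\theta\triangleq S_{\ell(\theta)}$. In words, $T_\theta$ is the solution just before the first gain of at most $\theta$, or $S_r$ if there is no such gain.

\begin{observation}\label{obs:levels}
The following statements hold.
\begin{enumerate}
\item[(a)] Every element $u$ that is feasible for $T_\theta$ obeys $f(u\mid T_\theta)\leq\theta$.
\item[(b)] $\int_0^\infty\ell(\theta)\,\mathrm d\theta=\sum_{i=1}^rd_i\leq1$, and $\sum_{i=1}^m\theta_i[\ell(\theta_i)-\ell(\theta_{i-1})]\leq1$ whenever $\theta_0\geq\dots\geq\theta_m>0$.
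\item[(c)] The elements of $O\setminus S_r$ can be ordered as $o_1,\dotsc,o_{k'}$ so that $f(o_j\mid T_\theta)\leq\theta$ whenever $\theta\geq d_j$.
\end{enumerate}
\end{observation}
\begin{proof}
Part (a) follows from the greedy choice. Part (b) holds because the gains sum to $1$, and $\ell(\theta_i)-\ell(\theta_{i-1})$ counts the values $d_j$ in $(\theta_i,\theta_{i-1}]$. For (c), choose $o_{k'},\dotsc,o_1$ in this order. When $o_j$ is to be chosen, the $j$ remaining elements form an independent set, so one of them is feasible for $S_{j-1}$, and we call it $o_j$. If $\theta\geq d_j$, then $T_\theta\subseteq S_{j-1}$, and (a) applies to $o_j$.
\end{proof}

Once $\theta$ drops below $d_j$, the element $o_j$ may be blocked, and its marginal value may grow. The main step of the analysis is to bound this growth.

\begin{lemma}\label{lem:growth}
For every $j\in[k']$, $0<\theta<d_j$ and integer $q\geq1$,
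\[
f(o_j\mid T_\theta)\leq2d_j+400\,\omega_q\,\gamma^{-(q+1)/2}\,(d_j/\theta)^{1/q}\enspace.
\]
\end{lemma}

Again, we show how the lemma is used before proving it.

\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:main}]
Fix an integer $p\geq2$, and let $q=p-1$ and $\theta=\psi_p/r$. By Observation~\ref{obs:levels}, every element of $O\setminus T_\theta$ has marginal value at most $\theta$ with respect to $T_\theta$, except possibly the elements $o_j$ with $d_j>\theta$. To these we apply Lemma~\ref{lem:growth}. H\"older's inequality gives $\sum_{j\leq k'}d_j^{1/q}\leq k^{1-1/q}$, and so~\eqref{eq:ws} yields
\begin{align*}
\gamma(f(O)-1)\leq\gamma f(O\mid T_\theta)&\leq r\theta+2+400\,\omega_q\,\gamma^{-p/2}\,k\,(k\theta)^{-1/q}\\
&=\psi_p+2+400\cdot\frac{\omega_q}{\omega_p}\cdot\Big(\frac{\eps}{\omega_p}\Big)^{1/q}\cdot\psi_p\enspace.
\end{align*}
The equality holds because the definition of $\psi_p$ is equivalent to $\frac{r}{k\psi_p}=\frac{\eps}{\omega_p}\big(\frac{\psi_p\gamma^{p/2}}{k\omega_p}\big)^q$. Now $\omega_q/\omega_p\leq p/q\leq2$ and $\eps/\omega_p\leq(1+p)^2/p\leq5^q$. Therefore, $\gamma f(O)\leq3+4001\psi_p$ for every $p\geq2$. Together with~\eqref{eq:trivial}, this gives $\gamma f(O)\leq3+4001\Psi$.
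\end{proof}

The proof of Lemma~\ref{lem:growth} starts from a one-step inequality similar to~\cite[Lemma~4.3]{ZFCQT26}, and iterates it along a chain of thresholds. Each step amplifies the earlier errors by $1/\gamma$, so in the main case we make the early steps short and the late steps long. We then average over a family of such chains, which produces the factor $\sqrt{\ln n}$ in Theorem~\ref{thm:two}.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $o=o_j$, $d=d_j\le 1$ and $L=d/\theta>1$. Consider any $\alpha\geq\alpha'>0$. Each element of $T_{\alpha'}\setminus T_\alpha$ is feasible for $T_\alpha$, and it gained more than $\alpha'$ when it was selected. Hence, \eqref{eq:ws} for the sets $T_\alpha\subseteq T_{\alpha'}\cup\{o\}$ implies
\begin{equation}\label{eq:step}
\gamma f(o\mid T_{\alpha'})\leq f(o\mid T_\alpha)+(\alpha-\gamma\alpha')\cdot[\ell(\alpha')-\ell(\alpha)]\enspace.
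\end{equation}
Let $d=\theta_0\geq\theta_1\geq\dots\geq\theta_m>0$ be any chain with $\theta_m\leq\theta$, and let $\Delta_i\triangleq\ell(\theta_i)-\ell(\theta_{i-1})$. Apply~\eqref{eq:step} with $\alpha=\max\{\theta_{i-1},\theta\}$ and $\alpha'=\max\{\theta_i,\theta\}$. Its last term is then at most $(\theta_{i-1}-\gamma\theta_i)\Delta_i$: it vanishes if $\theta_{i-1}\leq\theta$, and otherwise $\alpha=\theta_{i-1}$ and $\alpha'\geq\theta_i$. Since $f(o\mid T_d)\leq d$ by Observation~\ref{obs:levels}(c), combining these $m$ inequalities gives
\begin{equation}\label{eq:chain}
f(o\mid T_\theta)\leq\gamma^{-m}d+\sum_{i=1}^m\gamma^{-(m-i+1)}(\theta_{i-1}-\gamma\theta_i)\Delta_i\enspace.
\end{equation}

\paragraph{Case 1: $\eps q\leq1/2$.}
Let $m=\lfloor1/(2\eps)\rfloor$, so that $m\geq q$, $m\geq1/(4\eps)$ and $\gamma^{-m}\leq2$. Take $\theta_i=d\rho^{-i}$, where $\rho=L^{1/m}$. By the concavity of $t\mapsto t^{q/m}$,
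\[
\rho-\gamma\leq\eps+\frac qm(L^{1/q}-1)\leq4\eps qL^{1/q}\leq9\omega_qL^{1/q}\enspace.
\]
Inequality~\eqref{eq:chain} and Observation~\ref{obs:levels}(b) now give
\[
f(o\mid T_\theta)\leq2d+2(\rho-\gamma)\sum_{i=1}^m\theta_i\Delta_i\leq2d+18\omega_qL^{1/q}\enspace.
\]

\paragraph{Case 2: $\eps q>1/2$.}
Define
\[
Y\triangleq\frac{e^3\gamma^{-(q+1)/2}L^{1/q}}{1+\eps q}\enspace.
\]
In this case $1/(1+\eps q)\leq3\omega_q$. As $3e^3(1+2e)<400$, it suffices to prove that $f(o\mid T_\theta)\leq(1+2e)Y$.

Note that $Y\geq1$ because $\gamma^{-(q+1)/2}\geq1+\eps q/2$. Let $m$ be the largest integer in $\{0,\dotsc,q\}$ with $Y\gamma^m\geq1$, and let $\pi_i\triangleq Y\gamma^i(1+\eps i)$. We claim that $\pi_1\cdots\pi_m\geq L$, which in particular forces $m\geq1$. Indeed, $1+\eps i\geq(i/q)(1+\eps q)$ and $q!\geq(q/e)^q$, so
\[
\pi_1\cdots\pi_q\geq Y^q\gamma^{q(q+1)/2}\Big(\frac{1+\eps q}{e}\Big)^q=e^{2q}L\enspace.
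\]
Let $z=\ln(1+\eps q)$, which obeys $z\leq q$ and $z^2\leq\eps q$. For $m<i\leq q$, the maximality of $m$ gives $\ln\pi_i\leq z-\eps(i-m-1)$. The claim follows since
\[
\sum_{i=m+1}^q\ln\pi_i\leq\sum_{s\geq0}\max\{z-\eps s,0\}\leq z+\frac{z^2}{2\eps}\leq\frac{3q}{2}\enspace.
\]

For $i\in[m]$, let $\rho_i\triangleq Y\gamma^{m-i+1}(1+\eps i)$. Then $\rho_1\cdots\rho_m=\pi_1\cdots\pi_m\geq L$ and $\rho_i\geq\gamma^{-(i-1)}\geq e^{\eps(i-1)}$. Consequently, for every $\sigma\in[0,\eps]$, the values
\[
\theta_i=\theta_i(\sigma)\triangleq\frac{d\cdot e^{-i\sigma}}{\rho_1\cdots\rho_i}\qquad(0\leq i\leq m)
\]
form a valid chain. This chain obeys $\gamma^{-(m-i+1)}\theta_{i-1}=e^\sigma Y(1+\eps i)\theta_i$. Thus, \eqref{eq:chain} and Observation~\ref{obs:levels}(b) imply
\begin{equation}\label{eq:average}
f(o\mid T_\theta)\leq Y+eY\sum_{i=1}^m(1+\eps i)\theta_i\Delta_i\leq Y+eY+eY\sum_{i=1}^m\eps i\,\theta_i\,\ell(\theta_i)\enspace.
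\end{equation}
We average the last sum over $\sigma$. Since $\mathrm d\theta_i/\mathrm d\sigma=-i\theta_i$,
\[
\frac1\eps\int_0^\eps\sum_{i=1}^m\eps i\,\theta_i\,\ell(\theta_i)\,\mathrm d\sigma=\sum_{i=1}^m\int_{\theta_i(\eps)}^{\theta_i(0)}\ell(t)\,\mathrm dt\enspace.
\]
The intervals of integration have disjoint interiors because $\theta_{i+1}(0)=\theta_i(0)/\rho_{i+1}\leq\theta_i(0)e^{-\eps i}=\theta_i(\eps)$. By Observation~\ref{obs:levels}(b), the average is therefore at most $1$, and~\eqref{eq:average} gives $f(o\mid T_\theta)\leq(1+2e)Y$.
\end{proof}

\section{Explicit Bounds}

The remaining claims about general functions follow by estimating $\Psi$.

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Treat $k$ as a real number, and suppose first that $1\le k\leq\sqrt r$. Let $a=\ln(1/\gamma)$ and $p^*=\sqrt{2\Lambda/a}$. Uniformly in $p\geq2$,
\[
\psi_p=\Theta_\gamma\Big(\frac kp\cdot e^{ap/2+\Lambda/p}\Big)=\Theta_\gamma\Big(ke^{\sqrt{2a\Lambda}}\cdot\chi_p\Big)\enspace,\qquad\text{where }\chi_p\triangleq\frac1p\cdot e^{a(p-p^*)^2/(2p)}\enspace.
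\]
The choice $p=\lceil p^*\rceil+2$ gives $\chi_p=O_\gamma(1/(1+p^*))$. Conversely, $\chi_p\geq1/(2p^*)$ for $p\leq2p^*$, and $\chi_p\geq e^{ap/8}/p\geq a/8$ for $p>2p^*$. Hence,
\[
\inf_{p\geq2}\psi_p=\Theta_\gamma\big(ke^{\sqrt{2a\Lambda}}/\sqrt{1+\Lambda}\big)\enspace.
\]
At $k=\sqrt r$, this is $\Theta_\gamma(\sqrt r)$. The same holds for all larger $k$, because each $\psi_p$ is non-decreasing in $k$ and $\psi_2=\Theta_\gamma(\sqrt r)$ does not depend on $k$. In both ranges, the infimum is $\Omega_\gamma(1)$ and $O_\gamma(r)$, so it is $\Theta_\gamma(1+\Psi)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Use the instance of Section~\ref{sec:bad} with $k=1$ and $r=n-1$, whose ratio is $O(\gamma/(1+\Psi))$. The first bound and its optimality follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed}. For the second bound, note that for every $p\geq2$ we have $\gamma^{-(p-1)/2}\geq e^{\eps p/4}\geq(1+\eps p)^2/64$. Thus, $\psi_p\geq\eps p\,r^{1/p}/64\geq(\eps\ln r)/64$, and so $\Psi\geq(\eps\ln r)/64$.
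\end{proof}

\section{Forward Regression}

This section proves Theorem~\ref{thm:regression}. Let $Q\triangleq\min\{\eps k,\sqrt{\eps r}\}$, and let $\Pi_S$ denote the projection on the span of $\{\vx_u\}_{u\in S}$. The bad instance below is built so that, on sets containing equally many of the two types of elements of $Z$, the part of the objective depending on $O\cup Z$ has the form of the harmonic mean core of~\cite{ZFCQT26}.

\begin{proof}[Proof of the upper bound of Theorem~\ref{thm:regression}]
If $Q\leq1/2$, then $\eps\le Q\leq1/2$, and the bound is trivial. Otherwise, use the matroid of Section~\ref{sec:bad} with $\kappa=\lceil Q/(8\eps)\rceil\leq k$. Since $Q/\eps\leq r/Q\leq2r$, we have $\kappa\leq\lceil r/4\rceil$, and therefore $\lfloor|Z|/2\rfloor\geq r/6$ for $r\geq3$.

Let $A=\gamma\kappa+\gamma/\eps$. Give each element a vector $\va_u\in\bR^2$ and a number $\beta_u$ as follows, where the two signs are split as evenly as possible within $Z$.
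\[
\begin{array}{c|cccc}
&V&D&O&Z\\\hline
\va_u&(0,0)&(0,0)&\big(\sqrt{\eps/\gamma},\,0\big)&\big(1/\sqrt A,\,\pm\sqrt{\eps/\gamma-1/A}\big)\\
\beta_u&\sqrt{2\gamma}&0&0&1
\end{array}
\]
In $\bR^N\times\bR^2$, let $\vx_u$ be the normalization of $(\mathbf e_u,\va_u)$, where $\mathbf e_u$ is a standard basis vector, and let $\vy=(\beta,0)$. As $1+\|\va_u\|^2\leq1/\gamma$, the coordinates in $\bR^N$ alone show that the Gram matrix has smallest eigenvalue at least $\gamma$. The projection $\Pi_S\vy$ is the shortest vector that has the same inner products as $\vy$ with $\{\vx_u\}_{u\in S}$. Hence,
\[
f(S)=\min_{\phi\in\bR^2}\Big\{\|\phi\|^2+\sum_{u\in S}(\beta_u-\langle\va_u,\phi\rangle)^2\Big\}\enspace.
\]
With respect to a proper subset of $V$, the marginal value of a new element is $2\gamma$ in $V$, $\gamma$ in $Z$, and $0$ elsewhere. The algorithm therefore outputs $V\cup Z$. The choice $\phi=(\sqrt A,0)$ shows that $f(V\cup Z)\leq2\gamma\kappa+A\leq9\gamma Q/\eps$.

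Now consider the base $O\cup Z$. If $\phi_1\geq\sqrt A/2$, then the elements of $O$ contribute at least $\kappa\eps A/(4\gamma)\geq\eps\kappa^2/4$. Otherwise, every pair of elements of $Z$ with opposite signs contributes at least $2(1-\phi_1/\sqrt A)^2\geq1/2$. Thus, $f(O\cup Z)\geq\min\{\eps\kappa^2/4,r/12\}\geq Q^2/(256\eps)$, and the ratio is $O(\gamma/Q)$.
\end{proof}

\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:regression}]
We use the normalization and notation of Section~\ref{sec:guarantee}, and write $\vy_S\triangleq\vy-\Pi_S\vy$. For every set $S$ and $u\notin S$,
\[
\langle\vx_u,\vy_S\rangle^2\leq f(u\mid S)\enspace,\qquad
\|\Pi_S\vx_u\|^2\leq\eps\enspace,\qquad
\gamma f(O\mid S)\leq\sum_{v\in O\setminus S}\langle\vx_v,\vy_S\rangle^2\enspace.
\]
The first inequality holds since $f(u\mid S)=\langle\vx_u,\vy_S\rangle^2/\|\vx_u-\Pi_S\vx_u\|^2$. The second holds since the eigenvalue bound gives $\|\vx_u-\Pi_S\vx_u\|^2\geq\gamma$. For the third, $f(O\mid S)=\|\Pi_{S\cup O}\vy_S\|^2$ is the quadratic form of the inverse Gram matrix of $S\cup O$ at the inner products $\langle\vx_v,\vy_S\rangle$, and these vanish for $v\in S$.

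Fix $\theta>0$. At most $\min\{k,1/\theta\}$ indices $j\in[k']$ have $d_j>\theta$. For each of them, $\vy_{T_{d_j}}-\vy_{T_\theta}$ lies in the span of $\{\vx_u\}_{u\in T_\theta}$ and has squared norm $f(T_\theta)-f(T_{d_j})\leq1$. By Observation~\ref{obs:levels}(c) and the first two inequalities above,
\[
\langle\vx_{o_j},\vy_{T_\theta}\rangle^2\leq\big(\sqrt{d_j}+\sqrt\eps\big)^2\leq2d_j+2\eps\enspace.
\]
Every other $u\in O\setminus T_\theta$ obeys $\langle\vx_u,\vy_{T_\theta}\rangle^2\leq f(u\mid T_\theta)\leq\theta$. Therefore,
\[
\gamma(f(O)-1)\leq r\theta+2+2\eps\cdot\min\{k,1/\theta\}\enspace.
\]
Taking the better of $\theta\to0$ and $\theta=\sqrt{\eps/r}$ gives $\gamma f(O)\leq3(1+Q)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CFK18}
L.~Chen, M.~Feldman and A.~Karbasi.
Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy?
In \emph{ICML}, pages 804--813, 2018.

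\bibitem{DK18}
A.~Das and D.~Kempe.
Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection.
\emph{Journal of Machine Learning Research}, 19(3):1--34, 2018.

\bibitem{FW26}
M.~Feldman and J.~Ward.
On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm.
arXiv:2609.05008, 2026.

\bibitem{FNW78}
M.~L. Fisher, G.~L. Nemhauser and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions---II.
\emph{Mathematical Programming Studies}, 8:73--87, 1978.

\bibitem{FQTWZ26}
S.~Fu, Y.~Qiao, D.~Tao, Z.~Wan and Q.~Zhang.
Poisson exchange beyond submodularity: Effective approximation algorithms for offline and online subset selection over matroids.
arXiv:2609.24569, 2026.

\bibitem{GG18}
K.~Gatmiry and M.~Gomez-Rodriguez.
Non-submodular function maximization subject to a matroid constraint, with applications.
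arXiv:1811.07863, 2018.

\bibitem{HFWK19}
C.~Harshaw, M.~Feldman, J.~Ward and A.~Karbasi.
Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications.
In \emph{ICML}, pages 2634--2643, 2019.

\bibitem{NWF78}
G.~L. Nemhauser, L.~A. Wolsey and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14(1):265--294, 1978.

\bibitem{TW22}
T.~Thiery and J.~Ward.
Two-sided weak submodularity for matroid constrained optimization and regression.
In \emph{COLT}, 2022. arXiv:2102.09644.

\bibitem{ZFCQT26}
Q.~Zhang, S.~Fu, S.~Chen, C.~Qian and D.~Tao.
When weak submodularity meets matroids: How does standard greedy behave?
arXiv:2610.26967, 2026.

\bibitem{ZWCPS15}
Z.~Zhang, Y.~Wang, E.~K.~P. Chong, A.~Pezeshki and L.~Scharf.
Subspace selection for projection maximization with matroid constraints.
arXiv:1507.04822, 2015.

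\end{thebibliography}

\end{document}
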